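# Bounds for Partitioning Boxes in High Dimensions

Claude

*Autonomous unpublished manuscript*

*Abstract:* A $d$-dimensional box containing $n$ points is to be divided into boxes, none with a point in its interior, by walls of least total area. The published approximation bounds for general $d$ grow linearly with $d$, even for an optimal guillotine partition. We show that an optimal guillotine partition is always within a factor $O(\sqrt d)$ of optimal, and that on some instances it loses a factor $\Omega(d^{1/9})$. We also give a deterministic algorithm that runs in time polynomial in $n$, $d$ and the length of the coordinates. Its solutions are within $O(\log d)$ of an optimal guillotine partition, and therefore within $O(\sqrt d\log d)$ of optimal. Unless FPT = W[1], the factor $O(\log d)$ cannot be replaced by $(\log d)^{1-\varepsilon}$ for any fixed $\varepsilon>0$.

*Keywords:* Approximation algorithms, partition into boxes, guillotine cuts, high dimensions, decision trees.

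## *Introduction.*

Lingas, Pinter, Rivest and Shamir [LPRS] introduced minimum length rectangular partitions and showed that the problem is NP-hard already for a rectangle with interior points. Gonzalez and Zheng [GZ1] showed that a simple divide-and-conquer procedure solves this case to within a constant factor. The procedure cuts the rectangle from side to side and treats the two parts separately. The same method applies in any dimension. In this paper we ask how much it must lose as the dimension grows, and how well it can be carried out in polynomial time.

A *box* is a product of $d$ closed intervals of positive length. An instance consists of a box $R$ and a set $P$ of $n$ points in its interior. A *partition* is a finite family of boxes with disjoint interiors and union $R$, none of which has a point of $P$ in its interior. The facets of these boxes that do not lie on the boundary of $R$ are called *inner*, and they form the *walls*. The cost $L(X)$ of a partition $X$ is the *area*, or $(d-1)$-volume, of its walls. A *cut* divides one box into two along a hyperplane perpendicular to an axis. A *guillotine partition* is one obtained from $R$ by successive cuts. We write OPT for the least cost of a partition and GUIL for the least cost of a guillotine partition.

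The following table lists approximation bounds with respect to OPT.

| Dimension | Bound | Time | Source |
|---|---|---|---|
| 2 | $3+\sqrt3$ | $O(n^2)$ | [GZ1] |
| 2 | $1.75$ | $O(n^5)$ | [GZ2] |
| 2 | $1+\varepsilon$ | $n^{O(1/\varepsilon)}$ | [M] |
| any | $2d$ | $O(dn\log n)$ | [GRZ] |
| any | $2d-4+4/d$ | $n^{O(d)}$ | [GRSZ] |
| any | $O(\sqrt d)$ | $n^{O(d)}$ | Theorem 3.1 |
| any | $O(\sqrt d\log d)$ | polynomial in the input length | Corollary 4.1 |

The two rows with time $n^{O(d)}$ refer to an optimal guillotine partition, found by the dynamic program of [GRSZ]. The bound $2d$ is tight for the algorithm of [GRZ]. To our knowledge, no bound $o(d)$ was known for GUIL/OPT or for an algorithm polynomial in both $n$ and $d$. Nor was it known whether GUIL/OPT must grow with $d$. We prove the following.

1. Every instance satisfies $\mathrm{GUIL}=O(\sqrt{\min\{d,\log 2n\}})\cdot\mathrm{OPT}$ (Theorem 3.1).
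2. For rational input, a guillotine partition of cost $O(\log d)\cdot\mathrm{GUIL}$ can be found in polynomial time, with $d$ part of the input (Theorems 4.1 and 4.2).
3. In every dimension $d\ge2$ there is an instance with $\mathrm{GUIL}=\Omega(d^{1/9})\cdot\mathrm{OPT}$ (Theorem 5.1).
4. Unless FPT = W[1], no polynomial time algorithm approximates GUIL or OPT within $(\log d)^{1-\varepsilon}$, for any fixed $\varepsilon>0$ (Theorem 5.2).

Thus the loss inherent in guillotine cuts is polynomial in $d$ but sublinear, and our algorithm adds only a logarithmic factor to it.

Several ingredients come from earlier work. Cutting at midpoints was used in [L] and [GRZ]. Taking cuts that lie on existing walls is standard for binary space partitions [PY]. Dynamic programming over occupied dyadic cells appears in [BSRM]. Our use of the fact that two disjoint boxes are separated in some direction follows the certificate argument for decision trees [BI], whose versions for product distributions are in [Sm] and [HJR]. The example behind Theorem 5.1 iterates a four-bit pattern of Savický [Sa], as Kothari, Racicot-Desloges and Santha [KRS] did. Theorem 5.2 rests on the hardness of parameterized set cover [GR], [LZ].

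## *II. Preliminaries.*

Let $d\ge2$, $n\ge1$ and $R=[0,R_1]\times\cdots\times[0,R_d]$. The $i$th interval of a box $B$ is $B_i$, and its length is $w_i(B)$. A hyperplane, facet or cut has *direction* $i$ if it is perpendicular to the $i$th axis. A set is *occupied* if its interior contains a point of $P$, and *vacant* otherwise. Logarithms written $\log$ have base 2. Throughout,

$$m=\min\{d,\ \lceil\log n\rceil+3\}.$$

For a box $Q$ of a partition $X$, let $c(Q)$ be the total area of its inner facets divided by $\mathrm{vol}(Q)$. An inner facet of direction $i$ contributes $1/w_i(Q)$ to $c(Q)$. Every wall has two sides, so

$$\sum_{Q\in X}\mathrm{vol}(Q)\,c(Q)=2L(X).\tag{1}$$

Since $P$ is not empty, every box has an inner facet. Hence

$$\mathrm{vol}(R)/\max_iR_i\le 2L(X).\tag{2}$$

The following fact is well known in the plane [LPRS].

*Lemma 2.1:* OPT and GUIL are attained by partitions in which every inner facet lies on a hyperplane through a point of $P$.

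*Proof:* Suppose that some inner facets of direction $i$ have coordinate $t$, and that no point of $P$ has $i$th coordinate $t$. Move all these facets together, stopping at the nearest $i$th coordinate of another facet or of a point. The cost is affine during the motion, so in one of the two directions it does not increase. At the end, discard the boxes that have collapsed; this cannot increase the cost. No box becomes occupied, and a guillotine partition remains one. Repeating this step removes all such coordinates $t$. Only finitely many partitions have the stated form, so the minima are attained. ∎

We now introduce the functions to which costs will be charged. Fix a partition $X$. From here on we ignore points lying on any of the finitely many hyperplanes under discussion. For $x\in R$, let $Q(x)$ be the box of $X$ that contains $x$. Let $r_1(x)\le r_2(x)\le\cdots$ be the distances from $x$ to the inner facets of $Q(x)$, with the list padded by $\infty$. Let $\delta_j(x)$ be the least distance to such a facet of direction $j$, or $\infty$ if there is none. Put

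$$\tau_j=\max\{\delta_j,\ r_2/m\},\qquad \rho_1=\max\{r_1,\ r_2/m\},\qquad \rho_k=r_k\quad(k\ge2).$$

Different directions involve different facets. Therefore

$$\text{for any set }T\text{ of directions, the }k\text{th smallest }\tau_j\text{ with }j\in T\text{ is at least }\rho_k.\tag{3}$$

*Lemma 2.2:* $\displaystyle\int_R\frac{dx}{\rho_1}\le(4+2\ln m)L(X)$, and $\displaystyle\int_R\frac{dx}{\rho_k}\le\frac{12}{k}L(X)$ for $k\ge2$.

*Proof:* Let $x$ be uniform in $Q\in X$ and write $c=c(Q)$. The distance to a facet of direction $i$ is at most $u$ with probability at most $u/w_i(Q)$. Events of this kind are independent for different directions. For two opposite facets, events of probabilities $a$ and $b$ occur together with probability $\max\{0,a+b-1\}\le ab$. Taking union bounds over sets of facets gives

$$\Pr[r_k\le u]\le\frac{(cu)^k}{k!}\le\Big(\frac{ecu}{k}\Big)^k,\qquad \Pr[\rho_1\le u]\le\min\{1,\ cu,\ mc^2u^2\}.$$

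For a positive random variable $Z$ we have $E[1/Z]=\int_0^\infty\Pr[Z\le u]\,u^{-2}du$. If $k\ge2$, then $\Pr[r_k\le u]\le\min\{1,(ecu/k)^2\}$, so $E[1/r_k]\le2ec/k\le 6c/k$. For $\rho_1$, splitting the integral at $1/(mc)$ and $1/c$ gives $E[1/\rho_1]\le(2+\ln m)c$. Multiply by $\mathrm{vol}(Q)$, sum over $Q$, and use (1). ∎

## *III. Divide-and-Conquer Guided by a Partition.*

In this section we turn an arbitrary partition $X$ into a guillotine partition. The procedure consults $X$, so it proves only that a good guillotine partition exists. In section IV we find one without knowing $X$.

A *cell* is a box whose $i$th interval, for every $i$, is obtained from $[0,R_i]$ by zero or more halvings. The *level* $s(C)$ of a cell $C$ is the least power of two, with integer exponent, that is at least $\max_iw_i(C)$. Let $s_0$ be the largest power of two not exceeding $\min_iR_i/n$.

A box $Q\in X$ is a *cap* of $C$ if $Q\cap C$ has positive volume and contains a whole facet of $C$. The *window* $W(C)$ is the closure of what remains of $C$ after its caps are removed. A cap either contains $C$ or meets it in a slab at one end. Two such slabs of different directions would overlap. Hence $W(C)$ is either empty or obtained from $C$ by shortening at most one of its intervals. If $C'$ is a half of $C$, then a cap of $C$ that overlaps $C'$ is also a cap of $C'$. Consequently $W(C')\subseteq W(C)\cap C'$.

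The procedure keeps the piece $W(C)$ for each current cell $C$. To *halve* $C$ in direction $j$, we cut $W(C)$ along the middle hyperplane of $C$ in that direction, provided this hyperplane meets the interior of $W(C)$. Then, for each half $C'$, we *trim* the piece $W(C)\cap C'$ to $W(C')$. This takes at most two cuts, made along facets of the new caps of $C'$. The parts trimmed away lie in boxes of $X$, so they are vacant.

To *slice* a piece, we cut it in direction 1 through each point of $P$ in its interior. We begin by trimming $R$ to $W(R)$ and calling DIVIDE( $R$ ).

```
procedure DIVIDE( C )
 begin
  if W(C) is vacant then return;
  s = s(C);
  if s ≤ s0 then slice W(C) and return;
  case  { chosen by a rule to be specified }
   :probe in direction i:  { allowed only if wi(C) ≥ s/m }
      halve C in direction i;
   :sweep:
      for j = 1 to d do
        if wj(C) > s/2 then halve, in direction j, each
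          current subcell of C whose window is occupied;
  end
  call DIVIDE on each resulting cell;
 end
```

To *advance* direction $i$ means to probe in direction $i$ if this is allowed, and to sweep otherwise. Define

$$u_i(C)=\max\{w_i(C),\ s(C)/m\}.$$

With $W=W(C)$, the *bill* of a probe is $4\,\mathrm{vol}(W)/w_i(C)$, and the bill of a sweep is $4m\,\mathrm{vol}(W)/s(C)$. Advancing direction $i$ therefore has bill $4\,\mathrm{vol}(W)/u_i(C)$ in either case.

*Lemma 3.1:* Under any rule, DIVIDE produces a guillotine partition whose cost is at most $5L(X)$ plus the sum of the bills.

*Proof:* Only widths greater than $s_0/m$ are halved, so the procedure halts. All final pieces are vacant. We bound four kinds of cuts.

*Trimming cuts* lie on walls of $X$ and overlap each other in zero area. They cost at most $L(X)$.

*Slicing cuts* number at most $n$, and each has area at most $s_0^{d-1}$. Since $ns_0^{d-1}\le(\min_iR_i)^{d-1}$, they cost at most $2L(X)$ by (2).

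Call a middle cut of direction $j$ *exceptional* if the $j$th interval of the window contains neither end of $C_j$. Consider a line parallel to the $j$th axis that crosses the walls of $X$ in $N$ points. Each exceptional cut crossing the line comes from a window that meets the line in an interval, both of whose ends are among these $N$ points. The intervals are distinct, and any two are nested or have disjoint interiors. Hence there are at most $2N$ of them. Integrating over all such lines and summing over $j$ shows that exceptional cuts cost at most $2L(X)$.

The remaining middle cuts are *ordinary*. For an ordinary cut, the $j$th interval of the window contains an end and the midpoint of $C_j$. The cut thus has area at most $2\,\mathrm{vol}(W(C))/w_j(C)$, and the bill of a probe covers it.

Finally, consider a sweep of $C$ with window $W$ and level $s$. After $t$ directions have been halved, each subcell contains at most a fraction $2^{1-t}$ of $W$, because $W$ differs from $C$ in at most one direction. At most $n$ subcells have occupied windows. The ordinary cuts in the next direction therefore cost at most $(4/s)\min\{1,n2^{1-t}\}\,\mathrm{vol}(W)$. Since $\sum_{t=0}^{d-1}\min\{1,n2^{1-t}\}\le m$, the bill of the sweep covers them all. ∎

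For $x\in W(C)$, let $F(x,C)$ be the set of directions $j$ in which the $j$th interval of $Q(x)$ does not contain that of $W(C)$. The windows containing $x$ are nested, so $F(x,C)$ can only shrink as the recursion proceeds.

*Lemma 3.2:* Let $W(C)$ be occupied, and let $x,y\in W(C)$.

(a) $F(x,C)\cap F(y,C)$ is not empty.

(b) If $j\in F(x,C)$, then $w_j(C)\ge\delta_j(x)$ and $u_j(C)\ge\tau_j(x)$.

(c) Fix $x$ and $i$. Over all calls that advance direction $i$ and have $x\in W(C)$ and $i\in F(x,C)$,
$$\sum u_i(C)^{-1}\le4\,\tau_i(x)^{-1},\qquad\sum u_i(C)^{-1/2}\le7\,\tau_i(x)^{-1/2}.$$

*Proof:* (a) An occupied window is not contained in any box of $X$. This settles the case $Q(x)=Q(y)$. Otherwise, in some direction the intervals of the two boxes have disjoint interiors. Both overlap the interval of the window, so neither contains it.

(b) An inner facet of $Q(x)$ of direction $j$ has its coordinate inside $C_j$, which gives $\delta_j(x)\le w_j(C)$. Since $x\in W(C)$, the box $Q(x)$ is not a cap of $C$. Hence the hyperplanes of at least two of its facets cross the interior of $C$, and $r_2(x)\le s(C)$. The two inequalities together give $u_j(C)\ge\tau_j(x)$.

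(c) In a probe $u_i(C)=w_i(C)$, and this width is then halved. In a sweep $u_i(C)=s(C)/m$, and the level is then halved. The values $u_i(C)$ thus form two sequences, each decreasing by a factor of at least two per term. By (b), all terms are at least $\tau_i(x)$. Summing the geometric series gives both bounds. ∎

We now specify the rule. Let $K=\lfloor\sqrt m\rfloor$. Call $x\in W(C)$ *light* if $|F(x,C)|\le K$, and *heavy* otherwise. Put

$$g(x,C)=\sum_{j\in F(x,C)}u_j(C)^{-1/2}.$$

Let $A_i(C)$ be the set of light points $x$ with $i\in F(x,C)$.

*Lemma 3.3:* If $W=W(C)$ is occupied and at least half of its volume is light, then some direction $i$ satisfies

$$\int_{A_i(C)}g(x,C)\,dx\ \ge\ \tfrac12\,\mathrm{vol}(W)\,u_i(C)^{-1/2}.\tag{4}$$

*Proof:* Choose a light point $y$ that minimizes $g(y,C)$. By lemma 3.2(a), the set $F(y,C)$ is not empty, and the sets $A_i(C)$ with $i\in F(y,C)$ cover all light points. So the left sides of (4), summed over $i\in F(y,C)$, total at least $\frac12\mathrm{vol}(W)\,g(y,C)$. This is exactly the sum of the right sides. ∎

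*Rule 1:* If more than half of $W(C)$ is heavy, sweep. Otherwise advance a direction $i$ that satisfies (4).

*Theorem 3.1:* For every instance, $\mathrm{GUIL}=O(\sqrt m)\cdot\mathrm{OPT}$. In particular, $\mathrm{GUIL}=O(\sqrt d)\cdot\mathrm{OPT}$.

*Proof:* Run DIVIDE with an optimal partition $X$ and rule 1. We distribute each bill over the window, as a charge per unit volume.

When more than half of the window is heavy, charge $8m/s(C)$ to every heavy point. This covers the bill. A heavy point $x$ has $r_{K+1}(x)\le s(C)$ by lemma 3.2(b), and the sweeps that involve $x$ have different levels. So $x$ pays at most $16m/\rho_{K+1}(x)$ in all steps of this kind.

When direction $i$ is advanced, charge $8\,g(x,C)\,u_i(C)^{-1/2}$ to every $x\in A_i(C)$. By (4), this covers the bill. Fix a point $x$, and let $T$ be the set $F(x,C)$ at the first call in which $x$ is light. Then $|T|\le K$, and all later sets $F(x,C)$ are contained in $T$. From then on $g(x,C)\le\sum_{j\in T}\tau_j(x)^{-1/2}$, by lemma 3.2(b). By lemma 3.2(c) and (3), the point $x$ pays at most

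$$56\Big(\sum_{j\in T}\tau_j(x)^{-1/2}\Big)^2\le56\Big(\sum_{k=1}^K\rho_k(x)^{-1/2}\Big)^2$$

in all steps of this kind.

Integrate both charges over $R$, using lemma 2.2 and, for the second charge, the triangle inequality in $L^2(R)$. The sum of the bills is at most

$$\left[\frac{192\,m}{K+1}+56\Big(\sqrt{4+2\ln m}+\sum_{k=2}^K\sqrt{12/k}\Big)^2\right]L(X)=O(\sqrt m)\,L(X).$$

The theorem follows from lemma 3.1. ∎

## *IV. A Polynomial Time Approximation Algorithm.*

Now let $X$ be an optimal *guillotine* partition of the form given by lemma 2.1. We show that, under a second rule, DIVIDE loses only a factor $O(\log d)$ and uses pieces from a family of polynomial size. This family does not depend on $X$, so it can be searched by dynamic programming.

If $W(C)$ is occupied, some cut of $X$ meets its interior. The first such cut crosses the whole window. Its direction therefore belongs to $F(x,C)$ for *every* $x\in W(C)$. We call it the *common direction* of $C$.

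Let $b_j(s)$ be the largest of the numbers $R_j,R_j/2,R_j/4,\ldots$ that does not exceed $s$. In a cell $C$ of level $s$ we have $w_j(C)\le b_j(s)$. Call direction $j$ *fine* if this inequality is strict. Put

$$\ell=1+\lceil m/\log 2d\rceil\ \ge\ 2.$$

*Rule 2:* If $C$ has at least $\ell$ fine directions, sweep. Otherwise advance the common direction.

*Lemma 4.1:* Under rule 2, let DIVIDE be called on a cell $C$ of level $s$.

(a) $C$ has at most $\ell$ fine directions.

(b) If $j$ is fine, then $s/(2m)\le w_j(C)\le s/2$, and $\delta_j(x)\le s$ for all $x\in W(C)$.

*Proof:* (a) The cell $R$ has no fine direction. A sweep at level $s'$ changes each width it halves from $b_j(s')$ to $b_j(s'/2)$, so it creates no fine direction. A drop in level creates none either. A probe creates at most one, and probes are made only when there are fewer than $\ell$.

(b) The last halving in direction $j$ started from width $2w_j(C)\le b_j(s)\le s$. Every earlier sweep had level at least $2s$ and halved only widths greater than $s$. So this halving was a probe, made at a level $s'\ge s$, and $2w_j(C)\ge s'/m\ge s/m$. At that time $j$ was the common direction. Lemma 3.2(b) then gives $\delta_j(x)\le2w_j(C)\le s$. ∎

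*Lemma 4.2:* Under rule 2, DIVIDE produces a partition of cost $O(\log d)\cdot\mathrm{GUIL}$.

*Proof:* Spread each bill uniformly over its window. When direction $i$ is advanced, every $x$ in the window has $i\in F(x,C)$ and pays $4/u_i(C)$. By lemma 3.2(c) and (3), a point $x$ pays at most $16\sum_{k=1}^d1/\rho_k(x)$ in these steps.

In a sweep caused by $\ell$ fine directions, each $x$ pays $4m/s$, and $\rho_\ell(x)\le s$ by lemma 4.1(b). These sweeps have different levels, so together they cost $x$ at most $8m/\rho_\ell(x)$.

By lemma 2.2, the sum of the bills is at most

$$\big[\,16(4+2\ln m+12\ln d)+96\,m/\ell\,\big]\,L(X)=O(\log d)\,L(X).$$

Now apply lemma 3.1. ∎

The *shape* of a cell is its vector of widths. Call a shape *basic at level* $s$ if its $j$th entry is $b_j(s)$ for all but at most $\ell$ directions $j$, and the remaining entries lie in $[s/(2m),s/2]$. Call a shape *admissible* if, for some level $s$ with $s_0\le s\le s(R)$ and some $0\le t\le d$, it arises from a basic shape at level $s$ by halving those of the first $t$ entries that exceed $s/2$. By lemma 4.1, every cell that occurs under rule 2, including those in the middle of a sweep, has an admissible shape.

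Let $\mathcal B$ be the family of all boxes obtained as follows. Take an occupied cell $C$ of admissible shape and a direction $i$. Replace $C_i$ by a subinterval, each of whose ends is an end of $C_i$ or the $i$th coordinate of a point of $P$. The subinterval may be $C_i$ itself, so $R\in\mathcal B$.

*Algorithm SEARCH*

Step 1: List the family $\mathcal B$. Call a hyperplane perpendicular to an axis a *candidate* if it contains a point of $P$ or a facet of a member of $\mathcal B$.

Step 2: Let $V(B)=0$ for every vacant box $B$. Process the occupied members $B$ of $\mathcal B$ in order of increasing volume. Let $V(B)$ be the least of

- the cost of slicing $B$, and
- the area of the cut plus $V(B')+V(B'')$, over all cuts of $B$ along a candidate into parts $B'$ and $B''$, each of which is vacant or in $\mathcal B$.

Step 3: Output a guillotine partition of cost $V(R)$ by retracing the choices made in step 2.

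*end* of algorithm

*Theorem 4.1:* Algorithm SEARCH generates a guillotine partition of cost $O(\log d)\cdot\mathrm{GUIL}$.

*Proof:* Consider the run of DIVIDE in lemma 4.2. Every piece that it cuts or slices, including a piece in the middle of a trimming, is a cell of admissible shape with at most one interval shortened by caps. By lemma 2.1, the new ends of this interval are coordinates of points of $P$. So every such piece that is occupied belongs to $\mathcal B$.

A cut of an occupied piece either leaves an occupied part, which is in $\mathcal B$, or passes through a point of $P$. In both cases it lies on a candidate. By induction on the pieces, $V(R)$ is at most the cost of that run. ∎

*Theorem 4.2:* For rational input, algorithm SEARCH runs in time polynomial in the length of the input, with $d$ part of the input.

*Proof:* A width in $[s/(2m),s/2]$ has at most $1+\log m\le m$ possible values. The number of basic shapes at one level is therefore at most

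$$(1+dm)^\ell\le(2d)^{2\ell}\le(2d)^4\,4^m\le(2d)^4(16n)^2.$$

There are $O(\log(2n\max_iR_i/\min_iR_i))$ levels, and each basic shape gives at most $d+1$ admissible shapes. Each shape has at most $n$ occupied cells, which are found by locating the points of $P$. Each cell gives at most $d(n+2)^2$ members of $\mathcal B$.

So $\mathcal B$ and the set of candidates can be listed in polynomial time. All coordinates involved have a common denominator of polynomial length, so the arithmetic in step 2 also takes polynomial time. ∎

Theorems 3.1, 4.1 and 4.2 combine to give the following.

*Corollary 4.1:* For rational input, algorithm SEARCH generates in polynomial time a partition of cost $O(\sqrt{\min\{d,\log 2n\}}\,\log d)\cdot\mathrm{OPT}$.

## *V. Limits of Guillotine Cuts and of Efficient Algorithms.*

We first show that no rule for choosing cuts achieves a bound independent of $d$. A *subcube* of $\{0,1\}^d$ is a set obtained by fixing some of the coordinates. The *average depth* of a decision tree is the expected number of coordinates it reads on a uniformly random input. The next lemma is proved in the appendix.

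*Lemma 5.1:* Let $h\ge0$ and $d\ge(h+1)4^h$. There is a function $f:\{0,1\}^d\to\{0,1\}$ with the following properties.

(a) $\{0,1\}^d$ can be partitioned into subcubes on which $f$ is constant, each fixing $(h+1)3^h$ coordinates.

(b) Every decision tree that computes $f$ has average depth at least $(7/2)^h$.

*Example 5.1:*

Let $R=[0,1]^d$, and let $h$ be the largest integer with $(h+1)4^h\le d$. The $d$ middle hyperplanes divide $R$ into orthants indexed by $\{0,1\}^d$. Each subcube of lemma 5.1(a) then becomes a box. Let $X$ be the family of these boxes, and let $M=2^{d+2}d$. The set $P$ consists of all interior points of $R$ that lie on a wall of $X$ and whose coordinates are multiples of $1/M$.

*Theorem 5.1:* In example 5.1, $\mathrm{GUIL}=\Omega(d^{1/9})\cdot\mathrm{OPT}$.

*Proof:* The family $X$ is a partition for this instance, and $L(X)=(h+1)3^h$ by (1). Let $G$ be an optimal guillotine partition. Cutting along all middle hyperplanes is feasible, so $L(G)\le d$. We turn $G$ into a decision tree for $f$.

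Choose $a_i\in(0,\frac12)$ and $b_i\in(\frac12,1)$ uniformly and independently, for $1\le i\le d$. For $y\in\{0,1\}^d$, let $x(y)$ have $i$th coordinate $a_i$ if $y_i=0$ and $b_i$ if $y_i=1$. The tree follows the point $x(y)$ through the cuts of $G$. It reads $y_i$ when $y_i$ is not yet known and the current cut has direction $i$ and separates $a_i$ from $b_i$. Its leaves are the nonempty sets $\{y:x(y)\in Q\}$ with $Q\in G$.

If the tree reads $y_i$, then the line through $x(y)$ parallel to the $i$th axis meets a wall of $G$ of direction $i$. For uniform $y$, the point $x(y)$ is uniform in $R$. So this event has probability at most the area of the walls of direction $i$. The expected average depth of the tree is therefore at most $L(G)$.

Call a point *bad* if it is within $1/M$ of an inner facet of its box in $G$. By (1), the bad points have volume at most $2L(G)/M\le2d/M$. The expected number of $y$ with $x(y)$ bad is thus at most $2^{d+1}d/M=\frac12$. With probability at least $\frac12$, none of the points $x(y)$ is bad. Hence we can fix $a$ and $b$ so that none is bad and the average depth is at most $2L(G)$.

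We claim that $f$ is constant on every leaf. If not, the leaf of some box $Q\in G$ contains inputs $y$ and $y'$ that differ only in one coordinate $i$ and have $f(y)\ne f(y')$. Obtain a point $p$ from $x(y)$ by setting its $i$th coordinate to $\frac12$ and rounding every other coordinate toward $\frac12$ to a multiple of $1/M$. The point $p$ lies in the closed orthants of both $y$ and $y'$. These belong to different boxes of $X$, so $p\in P$. On the other hand, $p$ is interior to $Q$, because $a_i,b_i\in Q_i$ and $x(y)$ is not bad. This contradiction proves the claim.

By lemma 5.1(b), $2L(G)\ge(7/2)^h$. Hence

$$\frac{\mathrm{GUIL}}{\mathrm{OPT}}\ge\frac{(7/6)^h}{2(h+1)}.$$

Since $d<(h+2)4^{h+1}$ and $(7/6)^9>4$, the right side is $\Omega(d^{1/9})$. ∎

Next we show that the exponent of the logarithm in theorem 4.1 is the best possible, unless FPT = W[1]. We use the following consequence of results of Guruswami and Ren [GR] and of Lin and Zheng [LZ], who prove larger gaps.

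> Fix $\eta>0$. Unless FPT = W[1], no algorithm distinguishes systems of $d$ sets that have a cover by $k$ sets from those that have no cover by at most $k(\log d)^{1-\eta}$ sets, in time bounded by a computable function of $k$ times a polynomial in the input length.

*Theorem 5.2:* Fix $0<\varepsilon<1$. Unless FPT = W[1], no polynomial time algorithm generates, for all sufficiently large $d$, a partition of cost at most $(\log d)^{1-\varepsilon}\cdot\mathrm{GUIL}$. The same then holds with OPT in place of GUIL.

*Proof:* Suppose that such an algorithm exists. We are given sets $S_1,\ldots,S_d$ over a universe $U$, and an integer $k$. Put $\gamma=(\log d)^{1-\varepsilon}$ and $t=\lceil2\gamma k\rceil$. If $d$ is below a suitable constant, or if $k>(\log d)^{\varepsilon/2}$, then $d$ is bounded in terms of $k$ and we use exhaustive search. Otherwise $t\le k(\log d)^{1-\varepsilon/2}$ and $t\le3(\log d)^{1-\varepsilon/2}$.

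Let $D=\{1/(t+1),\ldots,t/(t+1)\}$. We need a set $H\subseteq D^d$ in which every assignment of values from $D$ to at most $t$ coordinates occurs. We use the modular hashing of [FKS]. For each prime $q$ among the first $\lceil t^2\log d\rceil$ primes, put into $H$ every vector of $D^d$ whose $i$th entry depends only on $i\bmod q$ and differs from $1/(t+1)$ on at most $t$ residue classes.

For any set of at most $t$ indices, the product of their pairwise differences is less than $d^{t^2/2}$. So one of these primes divides none of the differences, and $H$ has the required property. It can be listed in time $d\,(t\log d)^{O(t)}$, which is polynomial in $d$.

Let $R=[0,1]^d$. For each $u\in U$ and $v\in H$, put into $P$ the point whose $i$th coordinate is $\frac12$ if $u\in S_i$, and $v_i$ otherwise.

If $k$ sets cover $U$, then the middle hyperplanes in their directions contain all of $P$. So $\mathrm{GUIL}\le k$, and the algorithm returns a partition of cost at most $t/2$.

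Conversely, suppose that some partition has cost at most $t/2$. By (1), one of its boxes $Q$ has $c(Q)\le t$. Let $T$ be the set of directions $i$ with $Q_i\ne[0,1]$. Then $|T|\le t$, and $w_i(Q)\ge1/t$ for all $i\in T$. Hence some $v\in H$ has $v_i$ in the interior of $Q_i$ for every $i\in T$. If an element $u$ belonged to no set $S_i$ with $i\in T$, then the point built from $u$ and $v$ would be interior to $Q$. So the sets indexed by $T$ cover $U$.

Comparing the cost of the algorithm's partition with $t/2$ thus solves the problem quoted above for $\eta=\varepsilon/2$. The last statement of the theorem follows from $\mathrm{OPT}\le\mathrm{GUIL}$. ∎

## *VI. Discussion.*

On every instance, algorithm SEARCH is within a factor $O(\log d)$ of every method that proceeds by guillotine cuts, whatever the running time of that method. Our constants are large, and in small dimensions the earlier bounds remain better.

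We have not determined the exact growth of the worst ratio GUIL/OPT, which lies between $\Omega(d^{1/9})$ and $O(\sqrt d)$. The proof of theorem 5.1 would convert any stronger form of lemma 5.1 into a stronger lower bound. It also remains open whether a polynomial time algorithm can come within a polylogarithmic factor, in $d$, of OPT. By theorem 5.1, such an algorithm would have to generate partitions that are not guillotine.

## *VII. References.*

[BI] Blum, M. and R. Impagliazzo, Generic Oracles and Oracle Classes, Proc. 28th IEEE Symp. on Foundations of Computer Science, 1987.

[BSRM] Blanchard, G., C. Schäfer, Y. Rozenholc and K.-R. Müller, Optimal Dyadic Decision Trees, *Machine Learning*, Vol. 66, 2007.

[FKS] Fredman, M. L., J. Komlós and E. Szemerédi, Storing a Sparse Table with O(1) Worst Case Access Time, *Journal of the ACM*, Vol. 31, 1984.

[GR] Guruswami, V. and X. Ren, Almost Optimal FPT Inapproximability for k-SetCover, arXiv:2609.19685, 2026.

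[GRSZ] Gonzalez, T. F., M. Razzazi, M.-T. Shing and S.-Q. Zheng, On Optimal Guillotine Partitions Approximating Optimal d-Box Partitions, *Computational Geometry*, Vol. 4, 1994.

[GRZ] Gonzalez, T. F., M. Razzazi and S.-Q. Zheng, An Efficient Divide-and-Conquer Approximation Algorithm for Partitioning into d-Boxes, *International Journal of Computational Geometry and Applications*, Vol. 3, 1993.

[GZ1] Gonzalez, T. and S.-Q. Zheng, Bounds for Partitioning Rectilinear Polygons, Proc. 1st ACM Symp. on Computational Geometry, 1985.

[GZ2] Gonzalez, T. and S.-Q. Zheng, Improved Bounds for Rectangular and Guillotine Partitions, *Journal of Symbolic Computation*, Vol. 7, 1989.

[HJR] Harsha, P., R. Jain and J. Radhakrishnan, Partition Bound is Quadratically Tight for Product Distributions, arXiv:1512.01968, 2015.

[KRS] Kothari, R., D. Racicot-Desloges and M. Santha, Separating Decision Tree Complexity from Subcube Partition Complexity, arXiv:1504.01339, 2015.

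[KS] Köhler-Schindler, L. and J. E. Steif, A Study of Distributional Complexity Measures for Boolean Functions, arXiv:2408.12995, 2024.

[L] Levcopoulos, C., Fast Heuristics for Minimum Length Rectangular Partitions of Polygons, Proc. 2nd ACM Symp. on Computational Geometry, 1986.

[LPRS] Lingas, A., R. Y. Pinter, R. L. Rivest and A. Shamir, Minimum Edge Length Partitioning of Rectilinear Polygons, Proc. 20th Allerton Conference on Communication, Control, and Computing, 1982.

[LZ] Lin, B. and X. Zheng, Near-Logarithmic Inapproximability of Parameterized Set Cover, arXiv:2609.19623, 2026.

[M] Mitchell, J. S. B., Guillotine Subdivisions Approximate Polygonal Subdivisions, *SIAM Journal on Computing*, Vol. 28, 1999.

[PY] Paterson, M. S. and F. F. Yao, Efficient Binary Space Partitions for Hidden-Surface Removal and Solid Modeling, *Discrete and Computational Geometry*, Vol. 5, 1990.

[Sa] Savický, P., On Determinism versus Unambiguous Nondeterminism for Decision Trees, ECCC Report TR02-009, 2002.

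[Sm] Smyth, C., Reimer's Inequality and Tardos' Conjecture, Proc. 34th ACM Symp. on Theory of Computing, 2002.

## *Appendix:* Proof of Lemma 5.1.

The separation in [KRS] uses an input distribution that is not uniform. Volume corresponds to the uniform distribution, so we prove the variant that we need. See [KS] for a general comparison of decision trees and subcube partitions under product distributions.

The following eight patterns, taken from [Sa] and [KRS], partition $\{0,1\}^4$. A star marks a free position.

`001*   0*01   01*0   *000   110*   1*10   10*1   *111`

For each position and each bit, exactly three patterns have that bit in that position. Their stars occupy the three other positions.

We define a function $f_h$ of $4^h$ *symbols*, each a vector of $h+1$ bits. Let $f_0$ be the identity. For $h\ge1$, call the first bit of a symbol its *label* and the other $h$ bits its *payload*. Group the symbols into quadruples. The labels of a quadruple match exactly one pattern, and the three symbols at its unstarred positions are *selected*. The *value* of the quadruple is the bitwise sum modulo 2 of the selected payloads. Then $f_h$ is $f_{h-1}$ applied to the $4^{h-1}$ values. The function $f$ of the lemma is $f_h$, with any surplus coordinates ignored.

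*Part (a).* We show by induction that the inputs are partitioned into classes on which $f_h$ is constant, each obtained by fixing $3^h$ symbols. This is clear for $h=0$. Given an input of $f_h$, its vector of values lies in a class for $f_{h-1}$ that fixes $3^{h-1}$ values. Fix the selected symbols of the corresponding quadruples. Any input that agrees on these symbols has the same patterns and values in these quadruples. It therefore has the same function value and leads to the same fixed symbols. So the sets obtained in this way form a partition.

*Part (b).* Consider first one uniformly random quadruple, and any adaptive strategy for reading its symbols. Let $N$ be the number of symbols read, and let $p$ be the probability that all three selected symbols are read. We claim that

$$E[N]\ge\tfrac72\,p.\tag{5}$$

The payloads are independent of the labels, so we may fix them, along with any random choices of the strategy. If nothing is read, (5) is trivial.

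Suppose next that $p=1$. Then $N\ge3$, and $N=3$ only if the unread position is the starred one. Given the first label read, three patterns have no star at that position, each with conditional probability $\frac14$. The second position read is the star of one of them. Hence $\Pr[N=3]\le\frac12$, and $E[N]\ge\frac72$.

A general strategy that reads at least one symbol can be completed to one with $p=1$, by making at most three more reads whenever it fails. Thus $E[N]+3(1-p)\ge\frac72$, which gives $E[N]\ge\frac12+3p\ge\frac72p$. This proves (5).

Let $D_h$ be the least expected number of symbols read, on a uniform input, by a possibly randomized tree that always outputs $f_h$. Clearly $D_0=1$. Given such a tree $T$ for $f_h$, we build a tree $T'$ for $f_{h-1}$ with input $z$.

The tree $T'$ chooses all labels at random and simulates $T$. It answers each read with a fresh random payload, with one exception. When $T$ reads the last unread selected symbol of a quadruple, $T'$ reads the corresponding symbol of $z$. It then chooses the payload that gives the quadruple this value.

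The answers are always consistent with some input whose vector of values is $z$, since an unread selected payload can be adjusted freely. So $T'$ always outputs $f_{h-1}(z)$. If $z$ is uniform, the answers are distributed exactly as for a uniform input of $f_h$. Moreover, $T'$ reads a symbol of $z$ precisely when $T$ has read all selected symbols of the corresponding quadruple.

Apply (5) to each quadruple, with the other quadruples fixed, and sum. This gives $D_h\ge\frac72D_{h-1}$, and so $D_h\ge(7/2)^h$.

Finally, a tree that reads single bits of $f$ can be simulated by one that reads whole symbols and draws the surplus coordinates at random, with no more reads. Its average depth is therefore at least $(7/2)^h$. ∎
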